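\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{url}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\renewcommand\vec[1]{\boldsymbol{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\title{Finite, Sincere, Pareto Efficient Voting Games with Four or More Candidates Contain a Random Dictatorship}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The random dictatorship theorems of Gibbard, of McLennan, and of Leung, Lui and Pass all assume that a voter's best ballot does not depend on her beliefs. We remove this assumption. A ballot consists of a ranking and a side message from a finite set, and a voting game is \emph{sincere} if, for every belief, some optimal ballot carries the voter's true ranking. We show that with at least four candidates, every sincere and Pareto efficient game, randomized or not, \emph{contains} a random dictatorship: the voters can randomize their side messages independently so that, on every profile, the winner is distributed exactly as in one fixed weighted random dictatorship. For anonymous games, sincerity w.r.t.~mixtures of i.i.d.~beliefs suffices and the weights are uniform. If such an anonymous game is only $\eps$-Pareto efficient, then under some distribution of ballots, a candidate ranked last with probability $1-1/k$ wins with probability at least $1/k-O(k\log k\sqrt{m\eps})$, where $m\ge4$ is the number of candidates and $k$ is a power of two. The containment theorem fails for three candidates, and it fails if Pareto efficiency is weakened to unanimity.
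\end{abstract}

\section{Introduction}

Attempts to design voting rules under which honesty is optimal keep ending at the same place. With three or more candidates, an onto deterministic strategy-proof rule is a dictatorship \cite{Gib73,Sat75}. A randomized rule that is strategy-proof and Pareto efficient is a \emph{random dictatorship}: it draws a voter from a fixed distribution and elects her favorite \cite{Gib77}. McLennan \cite{McL11} reached this conclusion for anonymous rules even when voters are known to regard the other votes as i.i.d. Leung, Lui and Pass \cite{LLP15a} showed that it survives, approximately, when Pareto efficiency is replaced by a very weak form of approximate unanimity.

These theorems share an assumption: one ballot must be optimal for all the beliefs that a voter may hold. The designer of an election has little reason to insist on this. She wants to learn the voters' rankings and to elect a candidate who is acceptable given those rankings. She could therefore let each voter attach a \emph{side message} to her ranking, such as a forecast, a list of acceptable compromises, or a plan for a runoff. The side message may depend on the voter's beliefs and on the intensity of her preferences, and it may be entirely strategic. We ask only that the voter never needs to misstate her ranking, and we call such a game \emph{sincere}.

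This requirement is so weak that every finite game can be made to meet it: let a voter who declares the ranking $P$ play any strategy that is undominated for some utility function consistent with $P$. The real constraint is that the outcome be Pareto efficient whatever side messages are sent. The question is thus whether \emph{any} finite voting procedure can guarantee efficiency without knowing the voters' beliefs, and also guarantee something that random dictatorship does not. For example, can it promise never to elect a candidate whom $99\%$ of the voters rank last? We show that it cannot.

\begin{theorem}[Informal]
Suppose there are at least four candidates. In every finite, sincere and Pareto efficient voting game, the voters can declare their true rankings and randomize their side messages independently so that the game becomes exactly a weighted random dictatorship. If the game is anonymous, sincerity w.r.t.~mixtures of i.i.d.~beliefs is enough, and the weights can be taken to be uniform.
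\end{theorem}

Consequently, among these games, some random dictatorship has the best worst-case expected performance, for every prior on the rankings and every way of scoring a winner against them. A tiny probability of violating Pareto efficiency does not remove the power of small minorities either (Section \ref{sec:eps}). On the other hand, side messages do help if there are only three candidates, or if we ask only for unanimity (Section \ref{sec:possible}). So the step from Pareto efficiency to unanimity, which Leung, Lui and Pass could take at no cost, is exactly where the impossibility breaks once ballots may depend on beliefs.

The closest earlier work concerns implementation in undominated strategies \cite{Bor91,Jac92}. B\"orgers \cite{Bor91} showed that with two voters or three candidates, no finite deterministic Pareto efficient game \emph{enforces a compromise}, that is, has a profile at which no undominated play elects anyone's favorite. The abstract \cite{Sem24} announces an impossibility of this kind under an additional condition on the game's outcomes. Mukherjee, Muto and Ramaekers \cite{MMR17} study deterministic games whose players are honest whenever honesty is harmless, a model close to ours. They implement the full Pareto correspondence, and Mukherjee, Muto, Ramaekers and Sen \cite{MMRS19} do so without the honesty assumption. These works ask which candidates can win in a deterministic game. We allow randomized games and recover an entire randomized rule, with its exact probabilities.

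B\"orgers and Smith \cite{BS14} showed that a game with belief-dependent strategies can improve on random dictatorship for some beliefs. Our theorem says that, under its hypotheses, no improvement can be guaranteed from the rankings alone. In this sense it is a worst-case foundation for dominant strategies, in the spirit of Chung and Ely's \cite{CE07} for auctions. B\"orgers and Li \cite{BL19} obtain local dictators from a different hypothesis, namely that optimal play needs only first-order beliefs.

\section{Preliminaries}

Let $\C$ be a set of $m$ candidates, $\P$ the set of strict orderings of $\C$, and $n$ the number of voters. We write $[k]=\{1,\dots,k\}$, and $\Delta(X)$ for the distributions on a finite set $X$. The first candidate of $P\in\P$ is $top(P)$. An \emph{upper set} of $P$ consists of its first $\ell$ candidates, for some $\ell\ge1$. The notation $xy\cdots$ stands for a fixed ordering that begins with $x$ and $y$, and $x\cdots z$ for one that begins with $x$ and ends with $z$. A utility function $u:\C\to\R$ is \emph{consistent} with $P$ if it strictly decreases along $P$.

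\begin{definition}[Voting game]
A \emph{voting game} gives each voter $i$ a finite set $B_i$ of ballots, partitioned into nonempty sets $B_i(P)$ for $P\in\P$, and has an outcome function $v:B_1\times\dots\times B_n\to\Delta(\C)$. A ballot in $B_i(P)$ \emph{declares} $P$. The game is \emph{anonymous} if all voters have the same partitioned set $B$ and $v$ is symmetric in its arguments.
\end{definition}

The choice of a ballot within $B_i(P)$ is the side message. An ordinary randomized voting rule is a game in which each $B_i(P)$ has one element.

\begin{definition}[Efficiency and unanimity]
A game is \emph{$\eps$-Pareto efficient} if a candidate $y$ wins with probability at most $\eps$ whenever some candidate is above $y$ in every declared ordering. It is \emph{Pareto efficient} if this holds with $\eps=0$. It is \emph{unanimous} if a candidate who is first in every declared ordering wins with probability $1$.
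\end{definition}

The \emph{random dictatorship with weights $\lambda\in\Delta([n])$} elects $x$ on the profile $\vec P=(P_1,\dots,P_n)$ with probability $\sum_{i:\,top(P_i)=x}\lambda_i$. With uniform weights it is denoted $v_{dict}$.

\subsection{Sincerity with respect to a Set of Beliefs}

A \emph{belief} of a voter is a distribution on the ballots of the other voters. In an anonymous game, a belief is \emph{i.i.d.} if it equals $\nu^{n-1}$ for some $\nu\in\Delta(B)$. It is \emph{conditionally i.i.d.} if it is a finite mixture of i.i.d.~beliefs; this describes a voter who is unsure of $\nu$ (see also \cite{LLP15b}).

\begin{definition}[Sincere]
A game is \emph{sincere w.r.t.~a set of beliefs} if for every voter $i$, every $P\in\P$, every utility function consistent with $P$, and every belief in the set, some ballot in $B_i(P)$ maximizes $i$'s expected utility over $B_i$.
\end{definition}

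For an ordinary rule, sincerity w.r.t.~all beliefs is strategy-proofness, and sincerity w.r.t.~all conditionally i.i.d.~beliefs is the weak strategy-proofness of \cite{McL11,LLP15a}. Indeed, a ballot that is optimal for several beliefs is optimal for their mixtures. With side messages, including the mixtures is an additional assumption, and our proof uses it.

\begin{definition}[Containing a rule]
A \emph{truthful strategy} of voter $i$ assigns to each $P\in\P$ a distribution $\tau_i(P)\in\Delta(B_i(P))$. Truthful strategies $\tau_1,\dots,\tau_n$ \emph{induce} the ordinary rule that, on input $\vec P$, draws ballots independently from $\tau_1(P_1),\dots,\tau_n(P_n)$ and applies $v$. The game \emph{contains} every rule induced in this way.
\end{definition}

\section{Impossibility of Avoiding Random Dictatorship with Side Messages}
\label{sec:main}

Here is the formal statement of the main result.

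\begin{theorem}
\label{thm:main}
Let $m\ge4$, and let $v$ be a Pareto efficient voting game.
\begin{enumerate}
\item[(a)] If $v$ is sincere w.r.t.~all beliefs, then $v$ contains a weighted random dictatorship.
\item[(b)] If $v$ is anonymous and sincere w.r.t.~all conditionally i.i.d.~beliefs, then there is one truthful strategy that induces $v_{dict}$ when all voters use it.
\end{enumerate}
\end{theorem}

An ordinary rule contains only itself. So for $m\ge4$, parts (a) and (b) include the random dictatorship theorems of Gibbard and McLennan, neither of which is used in the proof. The theorem also applies to games in which nothing is declared.

\begin{corollary}
Let $m\ge4$, and consider any finite game form with outcomes in $\Delta(\C)$. For each $i$ and $P$, let $\Sigma_i(P)$ be a set of strategies that includes a best response for every belief and every utility function consistent with $P$. Suppose that for every $\vec P$, play in $\prod_i\Sigma_i(P_i)$ never elects a candidate who is Pareto dominated at $\vec P$. Then there are mixed strategies $\tau_i(P)\in\Delta(\Sigma_i(P))$ that induce a weighted random dictatorship.
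\end{corollary}

\begin{proof}
Apply part (a) with $B_i(P)=\{P\}\times\Sigma_i(P)$.
\end{proof}

For instance, $\Sigma_i(P)$ may be the set of strategies that are not weakly dominated for at least one utility function consistent with $P$. In particular, no such game form enforces a compromise.

The proofs in \cite{Gib77,McL11,LLP15a} begin by swapping two adjacent candidates on a ballot and swapping them back, which turns two incentive constraints into an equality. With side messages, the second swap need not restore the original ballot, and we are left with one-way inequalities. We therefore treat changes of ballot as a dynamical system. On a minimal invariant set of this system, the probability that a coalition wins a two-candidate contest depends only on the coalition (Lemma \ref{lem:power}). A Condorcet cycle shows that this probability is subadditive (Lemma \ref{lem:cycle}), and a periodic orbit supplies the truthful strategies (Lemma \ref{lem:orbit}). Chains of dominating strategies appear in \cite{Bor91,Jac92,Yam15,MMR17}, and splitting a coalition by a Condorcet cycle goes back to Arrow \cite{Arr63}.

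We treat both parts at once by passing to $k$ \emph{players}. A \emph{state} is a tuple $s=(s_1,\dots,s_k)$ with $s_j\in\Delta(B_j)$, and it has an outcome $f(s)\in\Delta(\C)$.
\begin{itemize}
\item In case (a), $k=n$, and $f(s)$ is the outcome when the ballots are drawn independently from $s_1,\dots,s_n$.
\item In case (b), $k$ is any positive integer, $B_j=B$, and $f(s)=F(\frac1k\sum_js_j)$, where $F(\nu)$ is the outcome when $n$ ballots are drawn i.i.d.~from $\nu$.
\end{itemize}
The function $f$ is continuous. We write $f(A;s)$, or just $f(A)$, for the probability that the winner is in $A$. A player \emph{ranks $x$ above $y$} if every ballot in the support of her distribution does. If all players rank $x$ above $y$, we call $y$ \emph{dominated}, and then $f(y)=0$.

Distributions are row vectors. In a \emph{move}, one player $j$ applies a stochastic matrix $M$ to a \emph{part} of her distribution: she writes $s_j=\mu+\mu'$ with $\mu,\mu'\ge0$ and replaces $s_j$ by $\mu M+\mu'$. Unless we say otherwise, $\mu=s_j$. The first lemma provides the matrices that we need. It is the only place where sincerity is used.

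\begin{lemma}
\label{lem:moves}
For each player $j$, each $P\in\P$, and all upper sets $A\subseteq U$ of $P$, there are stochastic matrices $[P;A]$ and $[P;U,A]$, with rows in $\Delta(B_j(P))$, such that in every state:
\begin{enumerate}
\item[(i)] A move by $[P;A]$ does not decrease $f(A)$.
\item[(ii)] A move by $[P;U,A]$ does not decrease $f(U)$. If $f(U)=1$ before the move, it does not decrease $f(A)$ either.
\end{enumerate}
Moreover, for each $x\in\C$ there is a set $B_j^x$ of ballots that declare $x$ first, such that:
\begin{enumerate}
\item[(iii)] The rows of each $[P;\{x\}]$ lie in $\Delta(B_j^x)$, and applying $[P;\{x\}]$ to a distribution on $B_j^x$ leaves $f(x)$ unchanged.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{context} $\theta$ is a tuple of distributions for the other voters in case (a), and their common distribution in case (b). Let $G(\sigma,\theta)$ be the outcome when one voter casts the mixed ballot $\sigma$ and the others vote independently according to $\theta$.

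We start with the standard duality between best responses and dominance (cf.~\cite{Pea84}). Fix a ballot $b$ and a utility function $u$ consistent with $P$. To each $\theta$ associate the vector with entries $u\cdot G(b',\theta)-u\cdot G(b,\theta)$, for $b'\in B_j(P)$. By sincerity, no convex combination of these vectors is negative in every entry. Separating their convex hull from the open negative orthant gives $\sigma\in\Delta(B_j(P))$ with
\begin{equation}
\label{eq:dom}
u\cdot G(\sigma,\theta)\ge u\cdot G(b,\theta)\qquad\text{for all }\theta.
\end{equation}
Take $u=\one_U+\eta\one_A+\eta^2u_0$, where $u_0$ is consistent with $P$, and let $\sigma$ be a limit point of the resulting distributions as $\eta\downarrow0$. Then $G(U;\sigma,\theta)\ge G(U;b,\theta)$ for all $\theta$. If $G(U;b,\theta)=1$, the term $\one_U$ contributes no gain in \eqref{eq:dom}, so dividing by $\eta$ gives $G(A;\sigma,\theta)\ge G(A;b,\theta)$ in the limit. Let $\sigma$ be row $b$ of $[P;U,A]$, and for $|A|>1$ let $[P;A]=[P;A,A]$.

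Let $B_j^x$ consist of the ballots $b$ that declare $x$ first and for which no mixed ballot $\sigma$ has $G(x;\sigma,\cdot)\ge G(x;b,\cdot)$ with strict inequality somewhere. Given any ballot $b$, maximize $\int G(x;\sigma,\theta)\,d\theta$ subject to $G(x;\sigma,\cdot)\ge G(x;b,\cdot)$. Multiplying a maximizer by $[P;\{x\},\{x\}]$ gives a maximizer in $\Delta(B_j(P))$. Its support lies in $B_j^x$, since otherwise the integral could be increased. Let it be row $b$ of $[P;\{x\}]$. If $b\in B_j^x$, this row gives $x$ the same probability as $b$ does in every context.

In case (a), the lemma follows because $f$ is linear in $s_j$. In case (b), a move changes the average distribution along the segment $\nu_t=\nu_0+\frac tk(\mu M-\mu)$, and
\[
\frac{d}{dt}F(\nu_t)=\frac nk\sum_b\mu(b)\bigl(G(bM,\nu_t)-G(b,\nu_t)\bigr).
\]
This gives (i), (iii) and the first half of (ii). If $F(U;\nu_0)=1$, then $F(U;\nu_t)=1$ for all $t$. For $t<1$, every $b$ with $\mu(b)>0$ is in the support of $\nu_t$, so $G(U;b,\nu_t)=1$. The second half of (ii) follows.
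\end{proof}

We omit $j$ from the notation; each player uses her own matrices. A player is \emph{committed to $x$} if her distribution is supported on $B_j^x$. For $x\ne y$, the \emph{hop} from $x$ to $y$ is the product
\[
h_{xy}=[yx\cdots;\{x,y\}]\,[yx\cdots;\{y\}].
\]

\begin{definition}[Safe move]
A move by a member of $S\subseteq[k]$ is \emph{safe against $z$ for $S$}, with \emph{protected set} $A\not\ni z$ and \emph{witness} $a\in A$, if
\begin{itemize}
\item its matrix has the form $[P;A]$, or $[P;A,A']$, or $[P;U,A]$ with $z\in U$; and
\item before the move, all members of $S$ rank $a$ above every candidate outside $A\cup\{z\}$.
\end{itemize}
\end{definition}

The next lemma describes contests in which Pareto efficiency removes the irrelevant candidates.

\begin{lemma}
\label{lem:safe}
Let $S\subseteq[k]$ and $T=[k]\setminus S$. Either set may be empty.
\begin{enumerate}
\item[(i)] If $T$ is committed to $z$, a move that is safe against $z$ for $S$ does not increase $f(z)$.
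\item[(ii)] If $S$ is committed to $x$ and $T$ to $z\ne x$, then $f(x)+f(z)=1$.
\item[(iii)] If $T$ ranks $y$ above $x$ and all of $S$ apply $h_{xy}$, then the new value of $f(y)$ is at least the old value of $f(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $T$ apply $[za\cdots;\{z\}]$, where $a$ is the witness. This changes $f(z)$ neither before nor after the move. Before the move, all candidates outside $A\cup\{z\}$ are now dominated, so $f(A)=1-f(z)$. For a matrix of the third form we also have $f(U)=1$. By Lemma \ref{lem:moves}, the move does not decrease $f(A)$, so it does not increase $f(z)$.

(ii) Write the state as $(s,t)$. Obtain $\tilde s$ from $s$ by $[xz\cdots;\{x\}]$, and $\tilde t$ from $t$ by $[zx\cdots;\{z\}]$. In each of $(\tilde s,t)$, $(\tilde s,\tilde t)$ and $(s,\tilde t)$, all candidates other than $x$ and $z$ are dominated. By Lemma \ref{lem:moves}(iii),
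\begin{align*}
f(x;s,t)&=f(x;\tilde s,t)=1-f(z;\tilde s,t)=1-f(z;\tilde s,\tilde t)\\
&=f(x;\tilde s,\tilde t)=f(x;s,\tilde t)=1-f(z;s,\tilde t)=1-f(z;s,t).
\end{align*}

(iii) The first factor of $h_{xy}$ does not decrease $f(\{x,y\})$. Once all of $S$ have applied it, $x$ is dominated. The second factor does not decrease $f(y)$.
\end{proof}

A state \emph{rests at $x$} if all players are committed to $x$. If $s$ rests at $x$ and $t$ rests at another candidate, define
\[
V_S(s,t)=f\bigl(x;\,(s_j)_{j\in S},(t_j)_{j\notin S}\bigr).
\]
Lemma \ref{lem:safe}(ii) says that $V_S(s,t)+V_{[k]\setminus S}(t,s)=1$.

Let $s$ rest at $x$ and $s'$ at $y$. We write \emph{$s\to s'$ against $z$} if $z\notin\{x,y\}$ and $s'$ is obtained from $s$ by moves that are all safe against $z$ for $[k]$. The moves made by members of $S$ are then safe for $S$, so
\begin{equation}
\label{eq:arrow}
V_S(s',t)\ge V_S(s,t)\qquad\text{for every $S$ and every $t$ resting at $z$.}
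\end{equation}
For example, $s\to sh_{xy}$ against every $z\notin\{x,y\}$: all players apply the first factor, with witness $x$, and then all apply the second, with witness $y$. Hence:
\begin{itemize}
\item[(H)] A hop of $s$ that avoids the resting place of $t$ does not decrease $V_S(s,t)$. A hop of $t$ that avoids the resting place of $s$ does not increase it.
\end{itemize}

We say that $s'$ is \emph{reachable} from $s$ if a finite chain of arrows, possibly empty, leads from $s$ to $s'$. A \emph{maneuver} from $x$ to $y$ is a tuple $R=(R_j)$ of stochastic matrices such that, for every $s$ resting at $x$, the state $sR=(s_jR_j)$ rests at $y$ and is reachable from $s$. Hops are maneuvers, and maneuvers can be composed.

The states resting at the various candidates form $m$ disjoint nonempty compact sets. By Zorn's lemma, there is a minimal nonempty closed set $\Omega$ of resting states that is invariant under all maneuvers. Fix such a set. It has states resting at every candidate. Minimality has two familiar consequences. First, the images of any $s\in\Omega$ under maneuvers are dense in $\Omega$. Second, a continuous function on $\Omega$ that no maneuver decreases is constant, because its maximizers form a closed invariant set. We also use the fact that for any finite tuple $Y$ of stochastic matrices, there is an $r\ge1$ such that $Y^{r\ell}$ converges as $\ell\to\infty$.

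Within $\Omega$, each coalition has a well-defined power. From now on, label the candidates $1,\dots,m$.

\begin{lemma}
\label{lem:power}
For each $S\subseteq[k]$ there is a number $\lambda(S)$ such that $V_S(s,t)=\lambda(S)$ for all $s,t\in\Omega$ that rest at different candidates.
\end{lemma}

Fix $S$ and write $V=V_S$. Call a hop \emph{light} unless it is $h_{13}$ or $h_{31}$. The proof rests on two claims. The first says that light hops suffice for one side to stay out of the other's way.

\begin{claim}
\label{claim:dodge}
Let $s$ rest at $x$, and let $s'$ rest at $y$ and be reachable from $s$. Let $t$ rest at a candidate other than $y$, and let $w\ne x$. Then some state $t'$ resting at $w$, obtained from $t$ by light hops, satisfies $V(s',t)\ge V(s,t')$.
\end{claim}

\begin{proof}
Since $m\ge4$, the graph of light hops stays connected when any one candidate is deleted. Let the last arrow of the chain be $s''\to s'$ against $z$. Bring $t$ to $z$ by light hops that avoid $y$, obtaining $t''$. By (H) and \eqref{eq:arrow}, $V(s',t)\ge V(s',t'')\ge V(s'',t'')$. Repeat this for the earlier arrows, and finally go to $w$ by light hops that avoid $x$.
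\end{proof}

Call $s\in\Omega$ a \emph{pivot} if it rests at $1$ and $s(h_{13}h_{31})^r=s$ for some $r\ge1$. From any $s\in\Omega$ resting at $1$, we obtain the pivot $\lim_\ell s(h_{13}h_{31})^{r\ell}$ for a suitable $r$.

\begin{claim}
\label{claim:pivot}
Let $s$ be a pivot. If $t$ and $t'$ rest at $2$ and $t'$ is obtained from $t$ by light hops, then $V(s,t')\le V(s,t)$.
\end{claim}

\begin{proof}
The states $s,\ sh_{13},\ sh_{13}h_{31},\dots$ form a finite cycle $O$. If $t''$ rests outside $\{1,3\}$, then by (H) the function $V(\cdot,t'')$ does not decrease around $O$, so it is constant on $O$. Follow the hops from $t$ to $t'$ while keeping the first argument in $O$. Suppose that the next hop would land on the resting place of the first argument, which is $1$ or $3$. Being light, that hop starts outside $\{1,3\}$. So we can first advance the first argument one step in $O$ without changing $V$, after which the hop avoids its resting place. By (H), $V$ never increases. At the end the second argument rests at $2$, so we can return the first to $s$.
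\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:power}]
All extrema below range over states of $\Omega$ that rest away from the other argument. By Claim \ref{claim:dodge}, no maneuver decreases the continuous function $s\mapsto\min_tV(s,t)$, so it is a constant $\alpha$ on $\Omega$. Applying this to the complement of $S$ shows that $t\mapsto\max_sV(s,t)$ is a constant $\beta$. It remains to prove $\alpha\ge\beta$.

Fix a pivot $s_0$, and consider the states $t\in\Omega$ resting at $2$ with $V(s_0,t)=\alpha$. They form a closed set, which is nonempty because, by (H), a minimizer can hop to $2$. By Claim \ref{claim:pivot}, the set is invariant under every sequence of light hops from $2$ to $2$. Let $\Theta$ be a minimal nonempty closed subset with this invariance, and fix $t\in\Theta$.

Take a maximizer of $V(\cdot,t)$. By (H), it remains a maximizer if it hops to $1$ and then applies $h_{13}h_{31}$ repeatedly. Thus some pivot $s_1$ has $V(s_1,t)=\beta$. By Claim \ref{claim:pivot} and the minimality of $\Theta$, we have $V(s_1,\cdot)=\beta$ on all of $\Theta$. Claim \ref{claim:dodge} with $w=2$ now gives $V(s_1R,t)\ge\beta$ for every maneuver $R$ from $1$ to $1$. Since $s_0$ is a limit of such states $s_1R$, we get $\alpha=V(s_0,t)\ge\beta$.
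\end{proof}

Clearly $\lambda([k])=1$ and $\lambda(S)+\lambda([k]\setminus S)=1$. We turn to subadditivity. Fix four distinct candidates $a,b,c,x$. An ordering written with these four letters is understood to continue with the remaining candidates in a fixed order. For each cyclic shift $(p,q,r)$ of $(a,b,c)$, let $R_p=M_1M_2\cdots M_6$, where
\begin{align*}
M_1&=[pqrx;\{p,q,r\}], & M_2&=[qpxr;\{p,q\}], & M_3&=[pqxr;\{p,q,x\},\{p,q\}],\\
M_4&=[pxqr;\{p,q,x\},\{p\}], & M_5&=[pqrx;\{p,q\},\{p\}], & M_6&=[pqrx;\{p\}].
\end{align*}
The point of this sequence is that $M_3$ and $M_4$ protect against $r$ in every state, and also against $x$ in states where $r$ is dominated.

\begin{lemma}
\label{lem:cycle}
Let $s$ rest at $a$. Then $s\to sR_p$ against $x$ for each $p\in\{a,b,c\}$. Moreover, for every partition of $[k]$ into possibly empty sets $S_a,S_b,S_c$,
\begin{equation}
\label{eq:three}
\sum_{p\in\{a,b,c\}}V_{S_p}(sR_ph_{px},\,s)\ge1.
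\end{equation}
Consequently, $\lambda(S\cup S')\le\lambda(S)+\lambda(S')$ for disjoint $S,S'$.
\end{lemma}

\begin{proof}
Let all players apply $M_1$, then let all apply $M_2$, and so on. The moves $M_1$ are safe against $x$ with witness $a$. The moves $M_2,\dots,M_6$ are safe against $x$ with witness $p$ and respective protected sets $\{p,q\}$, $\{p,q\}$, $\{p\}$, $\{p,q\}$, $\{p\}$. This proves the first assertion.

Put $M_7=h_{px}$. Let $s(i,j,l)$ be the state obtained from $s$ when $S_a$, $S_b$ and $S_c$ apply, respectively, the first $i$, $j$ and $l$ matrices of their own sequences. In $s(5,5,5)$ the three groups declare $abcx$, $bcax$ and $cabx$, so $f(a)+f(b)+f(c)=1$. We claim that
\begin{align*}
f(a;s(5,5,5))&\le f(a;s(6,5,5))\le f(a;s(6,2,4))\\
&\le f(x;s(7,2,4))\le f(x;s(7,0,0))=V_{S_a}(sR_ah_{ax},s).
\end{align*}
The first inequality is Lemma \ref{lem:moves}(i).

For the second, $S_a$ is committed to $a$, and we go from $s(6,2,4)$ to $s(6,5,5)$ by moves that are safe against $a$ for $S_b\cup S_c$. At the start, $S_b$ declares $cbxa$ and $S_c$ declares $cxab$. First $S_c$ applies its $M_5=[cabx;\{c,a\},\{c\}]$, with protected set $\{c\}$ and witness $c$. Next $S_b$ applies its $M_3$ and $M_4$, with protected set $\{b,c,x\}$ and witness $b$. Finally $S_b$ applies its $M_5$, with protected set $\{b,c\}$. Here $b$ is a witness because it precedes $x$ in $bxca$, $bcax$ and $cabx$.

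The third inequality is Lemma \ref{lem:safe}(iii), since $x$ precedes $a$ in $cbxa$ and in $cxab$.

For the fourth, $S_a$ is committed to $x$, and we go from $s(7,0,0)$ to $s(7,2,4)$ by moves that are safe against $x$ for $S_b\cup S_c$. Both groups apply $M_1$, which is safe as before. The remaining moves all have witness $c$:
\begin{itemize}
\item $S_b$ applies $M_2$, protecting $\{b,c\}$. Here $c$ precedes $a$ in $bcax$, $cbxa$ and $cabx$.
\item $S_c$ applies $M_2$ and $M_3$, protecting $\{c,a\}$. Here $c$ precedes $b$ in $cbxa$, $cabx$, $acxb$ and $caxb$.
\item $S_c$ applies $M_4$, protecting $\{c\}$. Here $c$ is first in $cbxa$, $caxb$ and $cxab$.
\end{itemize}

Shifting the letters cyclically gives the corresponding bounds on $f(b)$ and $f(c)$; the witness for $M_1$ is always the resting place of $s$. Adding the three bounds gives \eqref{eq:three}. For $s\in\Omega$, it reads $\lambda(S_a)+\lambda(S_b)\ge1-\lambda(S_c)=\lambda(S_a\cup S_b)$.
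\end{proof}

So far $\lambda$ describes only contests between two favorites. To handle all profiles with the same strategies, we need a way for players with different favorites to join forces.

Fix a candidate $z$. For $c\ne z$, let $N_c=[c\cdots z;\C\setminus\{z\}]$. A move by $N_c$ is always safe against $z$, and it never increases $f(z)$, in any state. Suppose that all ballots in use declare $c$ first, and let $c'\notin\{c,z\}$. Then some parts of the players' distributions can apply $h_{cc'}$ while all the other parts apply $N_{c'}$, using only moves that are safe against $z$. Namely, perform the first factors of the hops (with witness $c$), then the moves $N_{c'}$, and then the second factors (with witness $c'$). We say that the latter parts \emph{escort} the hop. Also, whenever all ballots in use declare $c$ first, any move $[P;\{c\}]$ is safe against $z$.

\begin{lemma}
\label{lem:orbit}
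Some $s\in\Omega$ resting at $1$ satisfies $s\,h_{12}h_{23}\cdots h_{m-1,m}h_{m1}=s$.
\end{lemma}

Since $\Omega$ need not be convex, we cannot simply average over an orbit. Instead, we deform the trivial closed walk into the walk $1,2,\dots,m,1$ and carry a fixed point along.

\begin{proof}
Call two maneuvers $X,Y$ from $1$ to $1$ \emph{compatible} if, for every $s$ resting at $1$ and all decompositions $s_j=\mu_j+\mu'_j$ into parts, the state $(\mu_jX_j+\mu'_jY_j)_j$ is reachable from $s$. This relation is symmetric.

We first show that if $X$ and $Y$ are compatible and $X$ fixes some $s\in\Omega$, then $Y$ fixes a state of $\Omega$. Choose $r$ so that $E=\lim_\ell Y^{r\ell}$ exists, and put
\[
R=\frac1r\sum_{i=1}^rX^{r-i}Y^i.
\]
This is a maneuver: split each player's distribution into $r$ equal parts, and over $r$ rounds let part $i$ use $X$ in the first $r-i$ rounds and $Y$ in the others. Therefore $\Omega$ contains $\lim_\ell sRY^{r\ell}=\frac1r\sum_{i=1}^rsY^iE$. This state is fixed by $Y$, because $EY=YE$ and $Y^rE=E$.

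Now let $X=KHL$ and $X'=KH'L$ be the products of hops along two closed walks at $1$. Suppose that $H$ and $H'$ follow walks $c_0,\dots,c_\ell$ and $d_0,\dots,d_{\ell'}$ that have the same start and the same end and that both avoid some candidate $z$. Walks of length zero are allowed. With the matrices $N_c$ for this $z$, let
\[
Y=K\,N_{c_0}\cdots N_{c_\ell}\,N_{d_0}\cdots N_{d_{\ell'}}\,[c_\ell\cdots;\{c_\ell\}]\,L.
\]
Then $Y$ is a maneuver compatible with $X$. Indeed, after all parts have applied $K$, the parts using $Y$ apply $N_{c_0}$ and escort $H$. They then apply $N_{d_0}\cdots N_{d_{\ell'}}[c_\ell\cdots;\{c_\ell\}]$ while the other parts wait, and finally all parts apply $L$. Likewise $Y$ is compatible with $X'$: the parts using $Y$ apply $N_{c_0}\cdots N_{c_\ell}N_{d_0}$ while the others wait, then escort $H'$, and then commit to $c_\ell$. So if $X$ has a fixed point in $\Omega$, so does $X'$.

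The walk of length zero has a fixed point. Taking $z=2$, replace it by $1,m-1,m,1$, which avoids $2$ because $m\ge4$. Then, taking $z=m$, replace the step $1,m-1$ by $1,2,\dots,m-1$.
\end{proof}

We can now assemble the strategies.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Read the candidates modulo $m$. Lemma \ref{lem:orbit} gives states $s^c\in\Omega$, resting at $c$, with $s^{c+1}=s^ch_{c,c+1}$ for every $c$. For an ordering $P$ with top choice $y$, define
\[
\tau_j(P)=s^y_j\,[P;\{y\}]\in\Delta(B_j(P)).
\]
Fix orderings $P_1,\dots,P_k$. Let $s=(\tau_j(P_j))_j$ and $S_x=\{j:top(P_j)=x\}$. We claim that
\begin{equation}
\label{eq:lower}
f(x;s)\ge\lambda(S_x)\qquad\text{for every }x\in\C.
\end{equation}
Use the matrices $N_c$ for $z=x$, and the walk $x+1,x+2,\dots,x-1$. For $j\in S_x$, let $R_j$ be the product of all hops along this walk. For a player $j$ with top choice $y\ne x$, let
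\[
R_j=\bigl(h_{x+1,x+2}\cdots h_{y-1,y}\,[P_j;\{y\}]\bigr)\,
\bigl(N_yN_{y+1}\cdots N_{x-1}\,[(x-1)\cdots;\{x-1\}]\bigr).
\]
Thus $j$ follows the walk as far as her favorite, declares $P_j$, and escorts the remaining hops. By the remarks before Lemma \ref{lem:orbit}, $R$ is a maneuver from $x+1$ to $x-1$. Hence $t=s^{x+1}R$ lies in $\Omega$.

For $j\notin S_x$, the first bracket of $R_j$ takes $s_j^{x+1}$ to $s_j$, so the second takes $s_j$ to $t_j$. Starting from $s$, let these players apply all their matrices $N_c$, and then their last factors. The former moves never increase $f(x)$. The latter do not increase it either, because they are safe against $x$ for $[k]\setminus S_x$ and $S_x$ is committed to $x$. With Lemma \ref{lem:moves}(iii), we obtain
\[
f(x;s)\ge f\bigl(x;(s_j)_{j\in S_x},(t_j)_{j\notin S_x}\bigr)=V_{S_x}(s^x,t)=\lambda(S_x),
\]
which proves \eqref{eq:lower}.

The left sides of \eqref{eq:lower} sum to $1$, and by subadditivity the right sides sum to at least $1$. So equality holds for every $x$. Applying this to profiles with three favorites shows that $\lambda$ is additive. With $\lambda_j=\lambda(\{j\})$, we conclude that
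\begin{equation}
\label{eq:rd}
f\bigl(x;(\tau_j(P_j))_j\bigr)=\sum_{j:\,top(P_j)=x}\lambda_j.
\end{equation}
This proves part (a).

For part (b), we have \eqref{eq:rd} for every $k$. Let $\bar\tau_k=\frac1k\sum_j\tau_j$, which is a truthful strategy. Fix $\phi\in\Delta(\P)$, and average \eqref{eq:rd} over $P_1,\dots,P_k$ drawn i.i.d.~from $\phi$. The right side becomes $\Pr_{P\sim\phi}[top(P)=x]$. On the left side, each of the $n$ voters picks a uniformly random player $j$ and votes according to $\tau_j(P_j)$. Unless two voters pick the same player, which has probability at most $n^2/k$, it makes no difference if each voter draws a fresh ordering from $\phi$ instead. Hence
\[
\Bigl|F\Bigl(x;\sum_P\phi(P)\bar\tau_k(P)\Bigr)-\Pr_{P\sim\phi}[top(P)=x]\Bigr|\le\frac{n^2}{k}.
\]
Let $\tau$ be a limit point of $\bar\tau_k$ as $k\to\infty$. The rule induced by $(\tau,\dots,\tau)$ is anonymous, and it has the same expected outcome as $v_{dict}$ under $\phi^n$ for every $\phi$. The expected outcome of an anonymous rule is a homogeneous polynomial in $\phi$ whose coefficients are the values of the rule multiplied by multinomial coefficients. So the two rules are equal.
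\end{proof}

\section{Relaxing Pareto Efficiency to $\eps$-Pareto Efficiency}
\label{sec:eps}

Following \cite{LLP15a}, we next ask whether a small probability of inefficiency helps. The proof of Lemma \ref{lem:power} uses arbitrarily long sequences of moves, along which errors would accumulate. We do not prove that an $\eps$-Pareto efficient game contains a rule close to $v_{dict}$. We do show that minorities keep essentially the power that $v_{dict}$ gives them, with an error that depends neither on $n$ nor on the number of ballots.

\begin{theorem}
\label{thm:eps}
Let $m\ge4$, and let $v$ be an anonymous $\eps$-Pareto efficient voting game that is sincere w.r.t.~all conditionally i.i.d.~beliefs. Let $x\in\C$, and let $k\ge2$ be a power of two. Then some $\nu\in\Delta(B)$ gives mass $1-1/k$ to ballots that declare $x$ last and satisfies
\[
F(x;\nu)\ge\frac1k-O\bigl(k\log k\,\sqrt{m\eps}\bigr).
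\]
The implied constant is absolute.
\end{theorem}

\begin{proof}
Put $\delta=\sqrt{m\eps}$. The case $\delta=0$ follows from Theorem \ref{thm:main}(b) and the case $\delta>1$ is trivial, so assume $0<\delta\le1$. Use $k$ players as in case (b). In any state, the dominated candidates have total probability at most $\delta^2$.

The construction of the matrices $[P;A]$ and the sets $B_j^x$ did not use efficiency, and we keep them. We redefine $[P;U,A]$ by using $u=\one_U+\delta\one_A+\eta u_0$ in \eqref{eq:dom} and letting $\eta\downarrow0$. A move by this matrix does not decrease $f(U)+\delta f(A)$. So it decreases $f(U)$ by at most $\delta$, and if $f(U)\ge1-\delta^2$ beforehand, it decreases $f(A)$ by at most $\delta$. Each part of Lemma \ref{lem:safe} therefore holds, by the same proof, up to an error of $2\delta$.

Choose $a,b,c$ different from $x$. Call the hops and $R_a,R_b,R_c$ \emph{basic}. Each consists of $O(k)$ moves, and the proof of \eqref{eq:three} also uses $O(k)$ moves. Thus (H), inequality \eqref{eq:arrow} for basic maneuvers, and \eqref{eq:three} all hold up to an error of $O(k\delta)$.

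For a sequence $\pi$ of $|\pi|$ basic maneuvers leading from $a$ to $a$, let
\[
p(S,\pi)=\max\{V_S(t,s\pi):\ t\text{ rests at }x,\ s\text{ rests at }a\}.
\]
Put $\omega=h_{xa}\pi$. Arguing as in Claim \ref{claim:dodge}, but with direct hops, we get a sequence $\bar\omega$ of at most $|\omega|+1$ hops from $x$ to $a$ such that
\begin{equation}
\label{eq:epsdodge}
V_S(t\omega,t')\ge V_S(t,t'\bar\omega)-O(k\delta|\omega|)
\end{equation}
for all $S$ and all $t,t'$ resting at $x$. Let $\pi'=\pi R_ch_{cx}\bar\omega$, so that $|\pi'|\le2|\pi|+4$. We claim that for disjoint $S_a$ and $S_b$ with union $S$,
\begin{equation}
\label{eq:epssub}
p(S,\pi')\le p(S_a,\pi)+p(S_b,\pi)+O\bigl(k\delta(|\pi|+1)\bigr).
\end{equation}
Let $t,s$ attain $p(S,\pi')$, and put $S_c=[k]\setminus S$. Let $s^*$ agree with $t\omega$ on $S$ and with $s\pi$ on $S_c$. It is the image under $\pi$ of a state resting at $a$. So when we apply \eqref{eq:three} to $s^*$, the first two terms are at most $p(S_a,\pi)$ and $p(S_b,\pi)$. The third is at most $1-V_S(t\omega,s\pi R_ch_{cx})$, which by \eqref{eq:epsdodge} is at most $1-p(S,\pi')+O(k\delta|\omega|)$. This proves \eqref{eq:epssub}.

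Let $\pi_0$ be empty, let $\pi_{i+1}=\pi_i'$, and let $q_i=\max_{|S|=2^i}p(S,\pi_i)$. Then $|\pi_i|\le4\cdot2^i$, and \eqref{eq:epssub} gives $2^{-i-1}q_{i+1}\le2^{-i}q_i+O(k\delta)$. Since $q_{\log_2k}\ge1-\delta^2$, we get $q_0\ge1/k-O(\delta k\log k)$.

Thus $x$ wins with at least this probability in a state where one player is committed to $x$ and the others to $a$. Let the others apply $[a\cdots x;\{a\}]$. This preserves $f(a)$, so by the approximate form of Lemma \ref{lem:safe}(ii) it changes $f(x)$ by at most $2\delta$. Let $\nu$ be the average of the $k$ resulting distributions.
\end{proof}

\section{Possibility with Three Candidates or with Unanimity}
\label{sec:possible}

For ordinary rules, three candidates and unanimity already force random dictatorship \cite{LLP15a}. A variant of approval voting \cite{BF78} shows that with side messages we need both a fourth candidate and Pareto efficiency.

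\begin{theorem}
For all $m\ge3$ and $n\ge3$, there is an anonymous and unanimous voting game that is sincere w.r.t.~all beliefs and contains no weighted random dictatorship. For $m=3$ it is Pareto efficient.
\end{theorem}

\begin{proof}
A ballot consists of an ordering and a set of approved candidates, which must include the first candidate of the ordering and exclude the last. Let $W$ be the set of most approved candidates. The game draws a uniformly random voter and elects her declared favorite in $W$. It is anonymous and unanimous.

Starting from any ballot, let a voter declare her true ordering, approve her true favorite $p$, and withdraw approval from her least preferred candidate $r$. The first change only improves her own choice from $W$. The second can change any voter's choice only to $p$, and the third can change it only away from $r$. So the game is sincere.

If $n-1$ voters declare $a$ first and $x$ last, then $x\notin W$. So no voter can have positive weight in a contained random dictatorship. For $m=3$, every approved set is an upper set. If everyone declares $x$ above $y$, then $y\in W$ implies $x\in W$, and nobody chooses $y$.
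\end{proof}

If we give up Pareto efficiency, side messages can even make a large enough majority decisive, in a deterministic game. Small \cite{Sma10} studies the related problem of protecting a voter's first choice when ballots are plain rankings.

\begin{theorem}
For every $m\ge3$ there is a $\gamma=m^{-O(m)}>0$ such that, for every $n$, some deterministic anonymous voting game is sincere w.r.t.~all beliefs and elects any candidate who is declared first by at least $(1-\gamma)n$ voters.
\end{theorem}

\begin{proof}
Let $\kappa=1/(10m^3)$, $\gamma=\frac15(\kappa/2m)^m$ and $L=\lceil m^2/\gamma\rceil$. For each $D\subseteq\C$ with $|D|\ge2$, a ballot distributes $L$ penalty tokens among the members of $D$. In each such distribution, the candidate declared first must receive fewer than $m^2$ tokens. The declared ordering plays no other role. Let $w_D\in\Delta(D)\subseteq\R^{\C}$ be the vector of token totals divided by $nL$. For $z\in\R^\C$ and $D\ne\C$, let
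\[
g_D(z)=\max\Bigl\{0,\ \min_{y\notin D}z(y)-\max_{y\in D}z(y)\Bigr\}.
\]
Put $z^m=w_\C$, and for $\ell=m-1,\dots,2$ put
\[
z^\ell=z^{\ell+1}+\kappa\sum_{|D|=\ell}g_D(z^{\ell+1})\,w_D.
\]
The winner minimizes $z^2$, with ties broken in a fixed order.

At most one term of each sum is nonzero. It belongs to the set $D$ of the $\ell$ least penalized candidates, and it does not close the gap between $D$ and the rest. Later steps therefore involve only subsets of $D$ and leave $D$ strictly ahead, so the winner lies in $D$. Also, all entries stay in $[0,1]$, and the vector added in each step is a $2\kappa$-Lipschitz function of $z^{\ell+1}$ in the maximum norm.

For sincerity, suppose that a voter puts at least $m^2$ tokens on her true favorite in some set $D$. Let her transfer $i$ of them to her $(i+1)$st choice in $D$, for each $1\le i<|D|$. If $w_D$ has coefficient zero, nothing changes. Otherwise $z^{|D|}$ changes by $\eta d$, where $\eta>0$, $\|d\|_\infty\le m^2$, and $d$ increases by at least $1$ at each step down her ordering of $D$. Hence $z^2$ changes by $\eta(d+e)$, where
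\[
\|e\|_\infty\le\bigl((1+2\kappa)^m-1\bigr)m^2<\tfrac12.
\]
Within $D$, the penalties of worse candidates thus grow strictly more than those of better ones. The winner lies in $D$ before and after the transfer, so it does not get worse for her. Finitely many transfers lead to a ballot on which she can declare her true ordering.

Finally, suppose that at least $(1-\gamma)n$ voters declare $a$ first. Then $w_D(a)\le2\gamma$ for all $D$, so $z^2(a)\le2\gamma(1+m\kappa)\le4\gamma$. Let $y_\ell$ be the $\ell$th smallest entry of $z^\ell$, so that $y_m\ge1/m$. If $g$ is the gap between the $\ell$th and $(\ell+1)$st smallest entries of $z^{\ell+1}$, then
\[
y_\ell\ge\max\{y_{\ell+1}-g,\ \kappa g/m\}\ge\frac{\kappa}{2m}\,y_{\ell+1}.
\]
Therefore $y_2\ge5\gamma>z^2(a)$, and $a$ wins.
\end{proof}

\end{document}
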